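# STRONG CONVERGENCE OF ANCHORED GENERAL PICARD–MANN ITERATIONS IN UNIFORMLY ACUTE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shukla proved that the anchored general Picard–Mann method converges strongly in Hilbert spaces when the Picard depth is fixed and the Mann parameters are bounded away from zero and one. We extend this theorem to complete convex metric spaces with nonexpansive anchor maps in which every triangle has an acute base angle, uniformly on bounded sets. These spaces include Hadamard spaces, uniformly smooth Banach spaces, and all complete uniformly smooth hyperbolic spaces in the sense of Pinto. No uniform convexity is assumed. The angle condition itself yields the fixed-point property for bounded closed convex sets and Reich's theorem on approximating curves. The condition is sharp: in a proper space of Busemann type, the method converges for every nonexpansive mapping with a fixed point, under Shukla's control conditions, if and only if no triangle has two non-acute base angles. For nonproper spaces of Busemann type, the uniform condition is equivalent to convergence in an ultrapower. We also allow the depth to vary, and give an explicit condition on the controls that is necessary and sufficient for convergence with every sequence of depths.

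*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25, 53C23.

*Key words and phrases.* nonexpansive mapping; strong convergence; general Picard–Mann iteration; convex metric space; uniform smoothness.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with $F=\mathrm{Fix}(T)\ne\varnothing$. Shukla [18] combined the anchored Mann scheme of Yao et al. [23] with the general Picard–Mann (GPM) method [19] to obtain

$$y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad z_n=(1-\beta_n)y_n+\beta_nTy_n,\qquad x_{n+1}=T^kz_n.$$

The main result of that paper, [18, Theorem 5.1], states that $x_n\to P_Fu$ whenever

$$0<\alpha_n<1,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\beta_{\min}\le\beta_n\le\beta_{\max}<1.\tag{1.1}$$

As noted there, the proof depends on the inner product and does not allow $\beta_n$ to approach an endpoint.

Strong convergence of anchored methods, which go back to Halpern [8], is known in wider settings. In Banach spaces it rests on Reich's theorem [16] on the approximating curve in uniformly smooth spaces. Suzuki [20] treated a fixed averaged mapping without variation conditions on $(\alpha_n)$. Aoyama and Toyoda [1] treated strongly nonexpansive sequences in uniformly convex spaces with uniformly Gâteaux differentiable norm. Saejung [17] and Piątek [13] studied Halpern's iteration in CAT(0) and CAT($\kappa$) spaces. The closest earlier work is that of Pinto [14], continued with Sipoş [15]. It proves Reich's theorem and its consequences in complete hyperbolic spaces that carry a uniformly continuous substitute for the duality pairing and are, in addition, uniformly convex in a suitable sense.

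We show that a condition on triangles can replace both the pairing and uniform convexity. Call the angle at $x$ of a triangle with apex $u$ and base vertices $x,z$ *acute* if moving from $x$ towards $u$ initially reduces the distance to $z$. A space is *uniformly acute* if one of the two base angles is always acute, uniformly over bounded triangles whose base is not too short (Definition 2.2). There are three main results.

First, Theorem 5.1 proves strong convergence in every complete, uniformly acute convex metric space with nonexpansive anchor maps. The depth $k$ may be replaced by any sequence $(k_n)$, and (1.1) is weakened to

$$\sum_n\alpha_n=\infty,\qquad \omega_m:=\sup_{n>m}\frac{\sum_{j=m}^{n-1}\alpha_j}{1+\sum_{j=m}^{n-1}\beta_j(1-\beta_j)}\longrightarrow0\quad(m\to\infty).\tag{1.2}$$

The main new step is to derive from acuteness alone a metric form of reflexivity and the fixed-point property. This also removes uniform convexity from Pinto's version of Reich's theorem.

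Second, in a space of Busemann type, one triangle with two non-acute base angles produces a divergent iteration under (1.1) (Theorem 6.1). This characterizes the proper spaces of Busemann type in which the convergence theorem holds. For nonproper spaces the characterization is stated through an ultrapower (Theorem 6.2).

Third, for $\alpha_n<1$, condition (1.2) is necessary for convergence with all depth sequences, already in the Euclidean plane (Theorem 7.1). For prescribed depths, we determine which Mann parameters work with all anchor weights allowed by (1.1) (Theorem 7.2).

Section 2 contains the definitions and basic lemmas, and Section 3 relates them to earlier hypotheses. Section 4 describes the iteration and its target. The main theorems occupy Sections 5–7. Consequences, examples and closing remarks follow in Sections 8–10.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $\mathbb N_0=\{0,1,2,\dots\}$.

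**Definition 2.1.** A *convex space* is a nonempty complete metric space $(X,d)$ with a map $W:X\times X\times[0,1]\to X$ such that, for all points and all $t\in[0,1]$,

$$d(p,W(x,y,t))\le(1-t)d(p,x)+t\,d(p,y),\tag{G1}$$

$$d(W(x,u,t),W(y,u,t))\le d(x,y).\tag{G2}$$

Condition (G1) is Takahashi's convexity [21]. It implies $d(x,W(x,y,t))=t\,d(x,y)$ and $d(y,W(x,y,t))=(1-t)d(x,y)$. A subset is *convex* if it is closed under $W$; balls are convex. When the point $u$ is understood, we put

$$A_tx=W(x,u,t).$$

Thus (G2) says that the anchor maps $A_t$ are nonexpansive.

The space is *consistent* if

$$W\big(W(x,y,r),W(x,y,s),t\big)=W(x,y,(1-t)r+ts)\qquad(r,s,t\in[0,1]).\tag{2.1}$$

In that case $t\mapsto W(x,y,t)$ is a constant-speed geodesic, whose image we denote by $[x,y]$, and the distance from any point is convex along it. Also $W(x,y,t)=W(y,x,1-t)$, so $W$ is continuous by (G2). A consistent space is *of Busemann type* if

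$$d(W(x,y,t),W(x',y',t))\le(1-t)d(x,x')+t\,d(y,y').\tag{G3}$$

Closed convex subsets of Banach spaces and complete Busemann spaces, in particular Hadamard spaces, are of this type. A space is *proper* if its closed balls are compact.

**Definition 2.2.** Let $0<\delta\le1$. In the triangle $(u;x,z)$, with apex $u$, the angle at $x$ is *$\delta$-acute* if

$$d(A_tx,z')\le d(x,z')-\delta t\qquad\text{for all }t\in[0,\delta],\ z'\in B(z,\delta).\tag{2.2}$$

For the angle at $z$, interchange $x$ and $z$. A convex space is *uniformly acute* if, for every bounded set $Y$ and every $\varepsilon>0$, there is $\delta\in(0,1]$ such that each triangle $(u;x,z)$ with vertices in $Y$ and $d(x,z)\ge\varepsilon$ has a $\delta$-acute angle at $x$ or at $z$. We call such a $\delta$ *admissible for* $(Y,\varepsilon)$.

In a consistent space there is a simpler formulation. Put

$$\Delta(u;x,z)=d(x,z)-\min\{\operatorname{dist}(z,[x,u]),\operatorname{dist}(x,[z,u])\}\ge0.$$

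Call the triangle *blunt* if $x\ne z$ and $\Delta(u;x,z)=0$. This means that neither base angle is acute.

### 2.1. Preliminary lemmas

**Lemma 2.3.** *A consistent space is uniformly acute if and only if, for every bounded $Y$ and $\varepsilon>0$,*

$$\inf\{\Delta(u;x,z):u,x,z\in Y,\ d(x,z)\ge\varepsilon\}>0.\tag{2.3}$$

*A proper consistent space is uniformly acute if and only if it has no blunt triangle.*

*Proof.* A $\delta$-acute base angle gives $\Delta\ge\delta^2$. Conversely, let $R=\operatorname{diam}Y$ and suppose that $d(A_sx,z)\le d(x,z)-\eta$ with $\eta>0$. Then $sR\ge\eta$, and $d(A_sx,z')\le d(x,z')-\eta/2$ for $z'\in B(z,\eta/4)$. Convexity along $[x,u]$ gives
$$d(A_tx,z')\le d(x,z')-t\eta/2\qquad(0\le t\le s).$$
Hence (2.2) holds with $\delta=\min\{1,\eta/4,\eta/R\}$. The last assertion follows from compactness and the continuity of $\Delta$. □

The next two lemmas are metric counterparts of the reflexivity and the fixed-point property of uniformly smooth Banach spaces; for the latter see Baillon [2]. Their proofs do not use duality.

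**Lemma 2.4** (Intersection property). *Let $\mathcal K$ be a family of closed convex subsets of a uniformly acute space. If $\mathcal K$ has the finite intersection property and contains a bounded set, then $\bigcap\mathcal K\neq\varnothing$.*

*Proof.* We may assume that $\mathcal K$ is closed under finite intersections and that its members lie in a bounded member $K_0$. The function $\varphi(x)=\sup_{K\in\mathcal K}\operatorname{dist}(x,K)$ is finite and 1-Lipschitz. We claim that $\rho:=\inf_{K_0}\varphi$ is zero.

Suppose $\rho>0$. Let $\delta$ be admissible for $(K_0,\rho/2)$ and put $\eta=\min\{\rho,\delta^2\}/2$. Choose, in this order:

- $x\in K_0$ with $\varphi(x)<\rho+\eta$;
- $K_1\in\mathcal K$ with $\operatorname{dist}(x,K_1)>\rho-\eta$, and a point $u\in K_1$;
- $K_2\in\mathcal K$ with $K_2\subset K_1$ and $\operatorname{dist}(A_\delta x,K_2)>\rho-\eta$, which is possible because $A_\delta x\in K_0$;
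- $z\in K_2$ with $d(x,z)<\rho+\eta$.

Then $d(x,z)>\rho/2$. Since $z\in K_2$ and $A_\delta z\in K_1$,

$$\min\{d(A_\delta x,z),\,d(x,A_\delta z)\}>\rho-\eta>d(x,z)-\delta^2.$$

Neither base angle of $(u;x,z)$ is $\delta$-acute, a contradiction. This proves the claim.

Choose $p_1$ with $\varphi(p_1)<1/2$. Given $p_n$ with $\varphi(p_n)<2^{-n}$, apply the claim to the nonempty sets $K\cap B(p_n,2^{-n})$, $K\in\mathcal K$. It gives $p_{n+1}\in B(p_n,2^{-n})$ with $\varphi(p_{n+1})<2^{-n-1}$. The sequence $(p_n)$ is Cauchy, and its limit is a zero of $\varphi$. That limit belongs to every member of $\mathcal K$. □

**Lemma 2.5** (Fixed-point property). *In a uniformly acute space, every nonexpansive self-mapping $S$ of a nonempty bounded closed convex set has a fixed point.*

*Proof. Step 1: normal structure.* Let $K$ be bounded, closed and convex, with diameter $D>0$. We show that $K\subset B(x,r)$ for some $x\in K$ and $r<D$. Suppose otherwise.

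For a nonempty finite set $G\subset K$, repeated use of (G1) gives $c\in K$ such that $d(p,c)\le|G|^{-1}\sum_{g\in G}d(p,g)$ for all $p$. Given $\eta>0$, choose $z\in K$ with $d(z,c)>D-\eta/|G|$. Since all distances in $K$ are at most $D$,

$$d(z,g)>D-\eta\qquad(g\in G).\tag{2.4}$$

Fix $u\in K$, let $\delta$ be admissible for $(K,D/2)$, and put $\eta=\min\{D/2,\delta^2\}$. Apply (2.4) to $G\cup A_\delta G$. For each $g\in G$, the resulting point $z$ satisfies $d(z,g)>D/2$ and

$$d(A_\delta g,z)>D-\delta^2\ge d(g,z)-\delta^2.$$

The angle of $(u;g,z)$ at $g$ is therefore not $\delta$-acute, so the angle at $z$ is. Hence $d(A_\delta z,g)\le D-\delta^2$ for all $g\in G$. Thus the sets $K\cap B(g,D-\delta^2)$, $g\in K$, have the finite intersection property. By Lemma 2.4 they have a common point, contrary to our supposition.

*Step 2: Kirk's argument* [10, 21]. Lemma 2.4 and Zorn's lemma give a minimal nonempty closed convex $S$-invariant subset $K$ of the domain. By minimality, $K$ is the smallest closed convex set containing $S(K)$. Suppose that $K$ is not a singleton. By Step 1, for some $r<\operatorname{diam}K$ the closed convex set $K'=\{x\in K:K\subset B(x,r)\}$ is nonempty. If $x\in K'$, then $S(K)\subset B(Sx,r)$, and so $K\subset B(Sx,r)$. Hence $K'$ is invariant and $K'=K$. This gives $\operatorname{diam}K\le r$, a contradiction. □

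The last lemma is a metric form of the inexact Krasnosel'skiĭ–Mann estimate of Bravo, Cominetti and Pavez-Signé [4], with a nonoptimal constant. The random-walk method is due to Cominetti, Soto and Vaisman [6], and Foglia and Colao [7] used it for exact iterations in CAT(0) spaces. We include a proof that needs only (G1). Put

$$\sigma(s)=\min\{1,(2s)^{-1/2}\},\qquad\sigma(0)=1.$$

**Lemma 2.6** (cf. [4, 6]). *Let $T$ be a nonexpansive self-mapping of a convex space. Let $v_0,\dots,v_N$ be points with $d(v_0,Tv_j)\le D$ for all $j$, and let $t_0,\dots,t_{N-1}\in[0,1]$. Put $\varepsilon_i=d(v_{i+1},W(v_i,Tv_i,t_i))$ and $s_i=\sum_{l=i}^{N-1}t_l(1-t_l)$. Then*

$$d(v_N,Tv_N)\le D\sigma(s_0)+2\sum_{i=0}^{N-1}\varepsilon_i\,\sigma(s_{i+1}).$$

*Proof.* For $0\le i\le j\le N$, put $V(i,j,0)=d(v_i,Tv_j)$ and $V(i,j,1)=d(v_i,v_j)$. By (G1) and nonexpansiveness,

$$\begin{aligned}V(i,j,0)&\le(1-t_{i-1})V(i-1,j,0)+t_{i-1}V(i-1,j,1)+\varepsilon_{i-1}&&(i>0),\\ V(i,j,1)&\le(1-t_{j-1})V(i,j-1,1)+t_{j-1}V(i,j-1,0)+\varepsilon_{j-1}&&(i<j).\end{aligned}$$

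Let $\xi_l,\xi_l'$ be independent Bernoulli variables of mean $t_l$. Start a chain at $(N,N,0)$ with the following moves:

- from $(i,j,0)$ with $i>0$, go to $(i-1,j,\xi_{i-1})$ at cost $\varepsilon_{i-1}$;
- from $(i,j,1)$ with $i<j$, go to $(i,j-1,1-\xi'_{j-1})$ at cost $\varepsilon_{j-1}$.

The chain stops at a state $(0,j,0)$, where $V\le D$, or at a state $(i,i,1)$, where $V=0$. Each variable is read at most once. Hence $V(N,N,0)$ is at most the expectation of the total cost plus the final value of $V$.

At every visited state $(i,j,c)$ we have $c=\sum_{l\ge i}\xi_l-\sum_{l\ge j}\xi'_l$. A visit to a state $(m,j,0)$ is preceded by visits to states $(i,\cdot,0)$ for all $i>m$. It therefore implies the event

$$E_m=\Big\{\sum_{l=i}^{N-1}(\xi'_l-\xi_l)\ge0\ \text{ for all } m\le i\le N\Big\}.$$

The cost $\varepsilon_m$ is paid at most twice, and only after a visit to a state $(m+1,\cdot,0)$. Consequently

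$$V(N,N,0)\le D\,\mathbb P(E_0)+2\sum_m\varepsilon_m\mathbb P(E_{m+1}).$$

Condition on the set of indices $l\ge m$ with $\xi_l\ne\xi_l'$, and let $M$ be its cardinality. Then $E_m$ is the event that a simple symmetric random walk stays nonnegative for $M$ steps. By the reflection principle, its probability is $2^{-M}\binom{M}{\lfloor M/2\rfloor}\le(M+1)^{-1/2}$. For $s_m>0$, Jensen's inequality gives

$$\mathbb P(E_m)^2\le\mathbb E\frac1{M+1}=\int_0^1\prod_{l=m}^{N-1}\big(1-2t_l(1-t_l)r\big)\,dr\le\int_0^1e^{-2s_mr}\,dr\le\frac1{2s_m}.$$

Thus $\mathbb P(E_m)\le\sigma(s_m)$. □

## 3. Background on smoothness assumptions

### 3.1. Uniformly smooth hyperbolic spaces

A *$W$-hyperbolic space* [11] satisfies (G1), (G3), $W(x,y,t)=W(y,x,1-t)$, and $d(W(x,y,s),W(x,y,t))=|s-t|\,d(x,y)$. Consistency is not required. Following Pinto [14] (see also [15, Section 2]), it is *uniformly smooth* if it carries a function $\pi:X^2\times X^2\to\mathbb R$ such that

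$$\begin{gathered}\pi(\overrightarrow{xy},\overrightarrow{xy})=d(x,y)^2,\qquad \pi(\overrightarrow{xy},\overrightarrow{vw})=-\pi(\overrightarrow{yx},\overrightarrow{vw})=-\pi(\overrightarrow{xy},\overrightarrow{wv}),\\ \pi(\overrightarrow{xy},\overrightarrow{vw})+\pi(\overrightarrow{yz},\overrightarrow{vw})=\pi(\overrightarrow{xz},\overrightarrow{vw}),\qquad \pi(\overrightarrow{xy},\overrightarrow{vw})\le d(x,y)d(v,w),\\ d(W(x,y,t),z)^2\le(1-t)^2d(x,z)^2+2t\,\pi\big(\overrightarrow{yz},\overrightarrow{W(x,y,t)z}\big).\end{gathered}$$

It is further required that, for all $r,\varepsilon>0$, there be $\eta>0$ with
$$|\pi(\overrightarrow{xy},\overrightarrow{va})-\pi(\overrightarrow{xy},\overrightarrow{wa})|\le\varepsilon\,d(x,y)$$
whenever $v,w\in B(a,r)$ and $d(v,w)\le\eta$. CAT(0) spaces and convex subsets of uniformly smooth Banach spaces belong to this class [14].

**Proposition 3.1.** *Every complete uniformly smooth hyperbolic space is uniformly acute.*

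*Proof.* Condition (G2) follows from (G3). Put $\Pi_u(x,z)=\pi(\overrightarrow{uz},\overrightarrow{xz})$. The axioms show that $\Pi_u(x,z)$ is uniformly continuous in $(x,z)$ on bounded sets, uniformly for bounded $u$, and that

$$\Pi_u(x,z)+\Pi_u(z,x)=\pi(\overrightarrow{uz},\overrightarrow{xz})+\pi(\overrightarrow{xu},\overrightarrow{xz})=d(x,z)^2.$$

Let $u,x,z$ lie in a bounded set $Y$, with $d(x,z)\ge\varepsilon$. By symmetry we may assume $\Pi_u(x,z)\le d(x,z)^2/2$. There is $\delta\le\min\{1/4,\varepsilon/8\}$, depending only on $Y$ and $\varepsilon$, such that $\Pi_u(A_tx,z')\le\frac58d(x,z')^2$ for $t\le\delta$ and $z'\in B(z,\delta)$. The last displayed axiom then gives

$$d(A_tx,z')^2\le(1-\tfrac34t+t^2)\,d(x,z')^2\le(1-\tfrac14t)^2d(x,z')^2.$$

Since $d(x,z')\ge\varepsilon/2$, this proves (2.2). □

### 3.2. Nonsmooth norms

James [9] characterized smoothness by a uniqueness property of Birkhoff orthogonality. The following observation is a variant of that fact.

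**Remark 3.2.** Every nonsmooth Banach space contains a blunt triangle. Indeed, let $f_1\ne f_2$ be norming functionals of a unit vector $v$. They are linearly independent, so some $u$ satisfies $f_1(u)=1$ and $f_2(u)=0$. Then $\|(1-s)v+su\|\ge1$ and $\|v-su\|\ge1$ for all $s$. Hence $(u;v,0)$ is blunt.

## 4. The anchored iteration and its target

In this section $X$ is a convex space, $T:X\to X$ is nonexpansive, $F=\mathrm{Fix}(T)\neq\varnothing$, and $u\in X$ is fixed.

**Algorithm 4.1** (Anchored GPM method with variable depth). Given $x_0\in X$, $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $k_n\in\mathbb N_0$, set

$$y_n=W(x_n,u,\alpha_n),\qquad z_n=W(y_n,Ty_n,\beta_n),\qquad x_{n+1}=T^{k_n}z_n.\tag{4.1}$$

Write
$$\mu_n=\beta_n(1-\beta_n),\qquad \tau_{m,n}=\sum_{j=m}^{n-1}\mu_j.$$
By (G1),

$$d(x_{n+1},p)\le d(z_n,p)\le d(y_n,p)\qquad(p\in F).\tag{4.2}$$

Fix $p_0\in F$ and put $D=2\max\{d(u,p_0),d(x_0,p_0)\}$. The ball $K=B(p_0,D/2)$ is convex, contains $u$ and $x_0$, and is $T$-invariant. It therefore contains every point computed in (4.1).

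Without uniform convexity, (4.2) has no residual descent term. The following estimate takes its place.

**Proposition 4.2.** *For $0\le m<N$ and arbitrary depths,*

$$d(x_N,Tx_N)\le D\sigma(\tau_{m,N})+2D\sum_{n=m+1}^{N-1}\alpha_n\sigma(\tau_{n,N}).\tag{4.3}$$

*Proof.* The passage from $y_n$ to $x_{n+1}$ consists of $1+k_n$ steps $v\mapsto W(v,Tv,t)$, with parameters $\beta_n,1,\dots,1$. These contribute exactly $\mu_n$ to $\sum t(1-t)$. Concatenate the blocks with $m\le n<N$, replacing the endpoint $x_n$ by $y_n$ for $m<n<N$. Each replacement is an error of size $d(x_n,y_n)\le D\alpha_n$. Now apply Lemma 2.6. □

We next construct the limit. Step 2 below follows the minimization method of Reich [16] and Takahashi and Ueda [22], with acuteness in place of the duality mapping.

**Theorem 4.3** (The selected fixed point). *Suppose that $X$ is uniformly acute. There is a unique $q=Q_Tu\in F$ with the following property. For every bounded $Y\subset X$ and $\varepsilon>0$ there are $\delta\in(0,1]$ and $\eta>0$ such that*

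$$x\in Y,\quad d(x,Tx)\le\eta,\quad d(x,q)\ge\varepsilon\quad\Longrightarrow\quad d(A_tx,q)\le d(x,q)-\delta t\quad(0\le t\le\delta).\tag{4.4}$$

*For every $t\in(0,1]$ the equation $w_t=TA_tw_t$ has a solution, and $w_t\to q$ as $t\to0$ for any choice of solutions. If $X$ is consistent, then $q$ is the only point of $F$ satisfying*

$$\operatorname{dist}(p,[q,u])=d(p,q)\qquad(p\in F).\tag{4.5}$$

*Proof. Step 1: the approximating curve.* By (G2), $TA_t$ is a nonexpansive self-mapping of $K$, so Lemma 2.5 gives a solution $w_t$. Every solution satisfies $d(w_t,p_0)\le(1-t)d(w_t,p_0)+t\,d(u,p_0)$ and hence lies in $K$. For all $x\in X$,

$$d(w_t,Tx)\le d(A_tw_t,x)\le d(w_t,x)+tD.\tag{4.6}$$

In particular, $d(w_t,Tw_t)\le tD$ and

$$d(A_tw_t,x)\ge d(w_t,x)-d(x,Tx).\tag{4.7}$$

*Step 2: a cluster point.* Take $t_j\to0$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Put $\psi(x)=\lim_{\mathcal U}d(w_{t_j},x)$. The sublevel sets of $\psi$ are closed and convex, and $\psi(Tx)\le\psi(x)$ by (4.6). By Lemma 2.4, $\psi$ attains its minimum on $K$. The minimizers form a closed convex $T$-invariant set, which by Lemma 2.5 contains a point $q\in F$.

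Suppose $\psi(q)>0$, and let $\delta$ be admissible for $(K,\psi(q)/2)$. Since $\psi(A_\delta q)\ge\psi(q)$, there is an index $j$ with

$$t_j\le\delta,\qquad d(w_{t_j},q)\ge\psi(q)/2,\qquad d(A_\delta q,w_{t_j})>d(q,w_{t_j})-\delta^2.$$

The angle of $(u;q,w_{t_j})$ at $q$ is thus not $\delta$-acute. By (4.7) with $x=q$, neither is the angle at $w_{t_j}$. This contradiction shows that $\psi(q)=0$. Passing to a subsequence, we have $w_{t_j}\to q$.

*Step 3: the descent property.* Let $\delta$ be admissible for $(Y\cup K,\varepsilon/2)$. Fix $j$ with $t_j\le\delta$ and $d(w_{t_j},q)\le\min\{\delta,\varepsilon/2\}$, and put $\eta=\delta t_j/2$. Let $x$ satisfy the premises of (4.4). Then $d(x,w_{t_j})\ge\varepsilon/2$, and (4.7) shows that the angle of $(u;x,w_{t_j})$ at $w_{t_j}$ is not $\delta$-acute. The angle at $x$ is therefore $\delta$-acute. Taking $z'=q$ in (2.2) proves (4.4).

*Step 4: convergence and uniqueness.* Let $q\in F$ be any point with property (4.4), and apply that property with $Y=K$. For all small $t>0$ we have $t\le\delta$ and $d(w_t,Tw_t)\le\eta$, whereas $d(A_tw_t,q)\ge d(w_t,q)$ by (4.7). Hence $d(w_t,q)<\varepsilon$. Thus $w_t\to q$, and $q$ is unique.

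Finally, let $X$ be consistent and $p\in F$. By (4.7) and convexity along $[w_t,u]$, we have $d(A_sw_t,p)\ge d(w_t,p)$ for $s\ge t$. Letting $t\to0$ gives (4.5). Two distinct points of $F$ satisfying (4.5) would be the base vertices of a blunt triangle. □

In a Hilbert space, (4.5) reads $\langle u-q,p-q\rangle\le0$, so $Q_Tu=P_Fu$. In a smooth Banach space it reads $\langle u-q,J(p-q)\rangle\le0$, where $J$ is the duality mapping. This is the usual characterization of the sunny nonexpansive retraction onto $F$.

**Lemma 4.4.** *Let $X$ be uniformly acute and $q=Q_Tu$. Suppose that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. If a bounded sequence $(x_n)$ satisfies $d(x_n,Tx_n)\to0$ and $d(x_{n+1},q)\le d(A_{\alpha_n}x_n,q)$, then $x_n\to q$.*

*Proof.* Put $d_n=d(x_n,q)$ and fix $\varepsilon>0$. For all large $n$, property (4.4) and $d(A_{\alpha_n}x_n,x_n)\to0$ give

$$d_n\ge\varepsilon\ \Longrightarrow\ d_{n+1}\le d_n-\delta\alpha_n,\qquad\qquad d_n<\varepsilon\ \Longrightarrow\ d_{n+1}<2\varepsilon.$$

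Since $\sum_n\alpha_n=\infty$, the second case occurs. From then on, $d_n<2\varepsilon$ by induction. □

## 5. Strong convergence of the anchored GPM method

**Theorem 5.1** (Strong convergence in uniformly acute spaces). *Let $X$ be a uniformly acute convex space and let $T:X\to X$ be nonexpansive with $\mathrm{Fix}(T)\neq\varnothing$, which is automatic if $X$ is bounded. Let $\alpha_n\in[0,1)$ and $\beta_n\in[0,1]$ satisfy (1.2). Then, for all $u,x_0\in X$ and every sequence $(k_n)\subset\mathbb N_0$, the sequences $(x_n)$, $(y_n)$ and $(z_n)$ of (4.1) converge to $Q_Tu$. Moreover, $d(x_n,Tx_n)\to0$ and $d(y_n,Ty_n)\to0$.*

*Proof.* The assertion about bounded $X$ is Lemma 2.5.

*Step 1: the controls.* Taking $n=m+1$ in (1.2) gives $\alpha_m\le\frac54\omega_m\to0$. Since $\omega_m$ is finite for large $m$ and $\sum_n\alpha_n=\infty$, we also have $\sum_n\mu_n=\infty$.

*Step 2: asymptotic regularity.* Fix $L\ge1$. For large $N$, let $m=m(N)$ be the largest index with $\tau_{m,N}\ge L$. Then $m(N)\to\infty$ and $\tau_{m,N}\le L+1$. By (4.3),

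$$d(x_N,Tx_N)\le D\sigma(L)+2D(L+2)\,\omega_{m(N)}.$$

Letting $N\to\infty$ and then $L\to\infty$ gives $d(x_N,Tx_N)\to0$.

*Step 3: convergence.* The iterates lie in $K$. By (4.2) and Lemma 4.4, $x_n\to q=Q_Tu$. Since $d(x_n,y_n)\le D\alpha_n$, also $y_n\to q$, and (4.2) gives $z_n\to q$. Finally, $d(y_n,Ty_n)\le2d(y_n,q)\to0$. □

**Remark 5.2.** Condition (1.2) holds whenever $\sum_n\alpha_n=\infty$ and $\alpha_n=o(\mu_n)$. In particular, it follows from (1.1), so Theorem 5.1 contains [18, Theorem 5.1].

**Remark 5.3** (A residual rate). Suppose $\inf_n\mu_n>0$ and $\alpha_n=O(n^{-a})$ with $0<a\le1$. Taking $N-m=\lceil N^a/2\rceil$ in (4.3) gives $d(x_N,Tx_N)=O(DN^{-a/2})$. The implied constant depends only on $(\alpha_n)$ and $(\beta_n)$.

## 6. Necessity of the geometric condition

The mapping below is a Lipschitz function composed with a geodesic, arranged to oscillate on widely separated scales. A related device appears in Kohlberg and Neyman [12].

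**Theorem 6.1** (One blunt triangle forces divergence). *Let $X$ be of Busemann type and let $(u;a,b)$ be a blunt triangle. There are a nonexpansive retraction $T:X\to[a,b]$ and a nonincreasing sequence $(\alpha_n)\subset(0,1)$, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, having the following property. For $\beta_n=1/2$, every constant depth $k\in\mathbb N_0$ and every $x_0$, both $a$ and $b$ are cluster points of the sequence $(x_n)$ in (4.1).*

*Proof.* Put $\ell=d(a,b)$ and $R=\max\{d(a,u),d(b,u)\}$. Bluntness means that

$$d(A_sa,b)\ge\ell,\qquad d(A_sb,a)\ge\ell\qquad(0\le s\le1).\tag{6.1}$$

For $j\ge1$ let $\lambda_j=4^{-j^2}$ and $e_j=2R\lambda_{j+1}$, so that $e_j/\lambda_j\to0$. Let $c_j=a$ for odd $j$ and $c_j=b$ for even $j$.

*Step 1: the mapping.* Put $\Gamma_i=\{A_sa:0\le s\le2\lambda_i\}$ and

$$f(w)=\min\Big\{\ell,\ \inf_{i\text{ odd}}\big(\operatorname{dist}(w,\Gamma_i)+e_i\big)\Big\},\qquad Tw=W(a,b,f(w)/\ell).$$

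The function $f$ is 1-Lipschitz, with $f(a)=0$ and, by (6.1), $f(b)=\ell$. Hence $T$ is nonexpansive and fixes $[a,b]$ pointwise. We claim that

$$d(TA_sc_j,c_j)\le e_j\qquad(0\le s\le2\lambda_j).\tag{6.2}$$

For odd $j$ this follows from $A_sa\in\Gamma_j$. Let $j$ be even and $i$ odd. If $i<j$, then (6.1) gives
$$\operatorname{dist}(A_sb,\Gamma_i)+e_i\ge\ell-2R\lambda_j+e_i\ge\ell.$$
If $i>j$, it gives
$$\operatorname{dist}(A_sb,\Gamma_i)\ge d(A_sb,a)-2R\lambda_i\ge\ell-e_j.$$
Thus $f(A_sb)\ge\ell-e_j$, which proves (6.2).

*Step 2: constant anchor weights.* Put $My=W(y,Ty,1/2)$ and $G_j=T^kMA_{\lambda_j}$. By (G3), $G_j$ is a contraction with constant $1-\lambda_j$. Let $g_j$ be its fixed point. By (2.1), (G3) and (6.2),

$$d(MA_sc_j,A_{s/2}c_j)\le e_j/2\qquad(0\le s\le2\lambda_j).\tag{6.3}$$

If $k\ge1$, put $p_j=c_j$. Since $T^k=T$, inequalities (6.2) and (6.3) give $d(G_jp_j,p_j)\le2e_j$. If $k=0$, put $p_j=A_\nu c_j$ with $\nu=\lambda_j/(1+\lambda_j)$. Then $A_{\lambda_j}p_j=A_{2\nu}c_j$ by (2.1), and (6.3) gives the same bound. In both cases,

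$$d(g_j,c_j)\le2e_j/\lambda_j+R\lambda_j\longrightarrow0.$$

*Step 3: oscillation.* Let $\alpha_n=\lambda_j$ on the $j$-th of a sequence of consecutive blocks, of length $\lambda_j^{-2}$. These weights have the required properties. During the $j$-th block, the distance from $x_n$ to $g_j$ is multiplied by at most $e^{-1/\lambda_j}$. Since $(x_n)$ and $(g_j)$ are bounded, the distance to $c_j$ at the end of that block tends to zero. □

Fix $k\in\mathbb N_0$. Say that $X$ has the *convergence property* if (4.1), with $k_n=k$, converges for every nonexpansive $T:X\to X$ with a fixed point, all $u,x_0\in X$, and all controls satisfying (1.1).

For a free ultrafilter $\mathcal U$ on $\mathbb N$, the *ultrapower* $X^{\mathcal U}$ consists of the bounded sequences in $X$, with distance $\lim_{\mathcal U}d(x_n,x_n')$ and with sequences at distance zero identified. If $X$ is of Busemann type, then so is $X^{\mathcal U}$, with $W$ defined termwise.

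**Theorem 6.2** (Characterization of the spaces). *Let $X$ be of Busemann type, and fix $k\in\mathbb N_0$.*

*(i) If $X$ is proper, then it has the convergence property if and only if it contains no blunt triangle.*

*(ii) In general, $X^{\mathcal U}$ has the convergence property if and only if $X$ is uniformly acute.*

*Proof.* Part (i) combines Lemma 2.3 with Theorems 5.1 and 6.1.

For (ii), note that the segments joining points of a bounded set are uniformly Lipschitz on the compact interval $[0,1]$. Hence $\Delta$ commutes with ultralimits. If $X$ satisfies (2.3), then so does $X^{\mathcal U}$, and Theorem 5.1 applies. Otherwise there is a bounded sequence of triangles whose bases are bounded away from zero and along which $\Delta\to0$. This sequence defines a blunt triangle in $X^{\mathcal U}$, and Theorem 6.1 applies. □

By Proposition 3.1 and Remark 3.2, a finite-dimensional normed space therefore has the convergence property exactly when it is smooth.

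## 7. Necessity of the control conditions

Consider $T=-I$ on $\mathbb C$, with $u=1$ and $x_0=0$. All iterates lie in $[-1,1]$. We have $x_{n+1}=s_nc_ny_n$, where $c_n=|1-2\beta_n|$ and the sign $s_n\in\{-1,1\}$ depends only on $\beta_n$ and $k_n$. With $\theta_0=1$ and $\theta_{n+1}=s_n\theta_n$,

$$\theta_{n+1}x_{n+1}-\theta_nx_n=\theta_n\alpha_n(1-x_n)-\theta_n(1-c_n)y_n,\qquad0\le1-c_n\le4\mu_n.\tag{7.1}$$

**Theorem 7.1** (Characterization of the controls). *Let $\alpha_n\in[0,1)$, $\beta_n\in[0,1]$ and $k\in\mathbb N_0$. The following are equivalent.*

*(i) Condition (1.2) holds.*

*(ii) In every uniformly acute space, $x_n\to Q_Tu$ for every nonexpansive $T$ with a fixed point, all $u,x_0$, and all depth sequences.*

*(iii) In $\mathbb C$, $x_n\to P_Fu$ for $T\in\{I,iI,-I\}$, $u=1$, $x_0=0$, and all depth sequences with values in $\{k,k+1\}$.*

*Proof.* Theorem 5.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii).

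For $T=I$ we have $1-x_n=\prod_{j<n}(1-\alpha_j)\to0$, so $\sum_n\alpha_n=\infty$. For $T=iI$ we have $|y_n|\le\sqrt2\,|x_{n+1}|\to0$, so $\alpha_n=y_n-(1-\alpha_n)x_n\to0$.

For $T=-I$, choose each $k_n\in\{k,k+1\}$ so that $s_n=1$. Then $0\le x_n\le y_n$ and $\gamma_m:=\sup_{n\ge m}y_n\to0$. Summing (7.1) gives

$$(1-\gamma_m)\sum_{j=m}^{n-1}\alpha_j\le\gamma_m(1+4\tau_{m,n}).$$

Hence $\omega_m\le4\gamma_m/(1-\gamma_m)$ for large $m$, and (1.2) follows. □

**Theorem 7.2** (Prescribed depths). *Fix $(\beta_n)\subset[0,1]$ and $(k_n)\subset\mathbb N_0$. The following are equivalent.*

*(i) There is an integer $L\ge1$ with $\liminf_m\tau_{m,m+L}>0$.*

*(ii) For every $(\alpha_n)\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, we have $x_n\to Q_Tu$ in every uniformly acute space, for every nonexpansive $T$ with a fixed point and all $u,x_0$.*

*Proof.* Under (i), there is $c>0$ with $n-m\le L(1+\tau_{m,n}/c)$ for all large $m$ and all $n>m$. Thus $\alpha_n\to0$ implies $\omega_m\to0$, and Theorem 5.1 gives (ii).

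If (i) fails, choose successive disjoint intervals of integers $I_l$, $l\ge2$, with $|I_l|=2l$ and $\sum_{n\in I_l}\mu_n\le1/l$. In the example preceding (7.1), choose $l$ indices in $I_l$ at which $\theta_n$ has the same value. Put $\alpha_n=1/l$ at these indices and $\alpha_n=2^{-n-1}$ at all remaining indices. Then $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Suppose that $x_n\to0$, and sum (7.1) over $I_l$. The left side tends to zero as $l\to\infty$, while the absolute value of the right side tends to one. This contradiction shows that (ii) fails. □

## 8. Relations with existing results

**Corollary 8.1** (Reich's theorem and the reduced method). *Let $X$ be a complete $W$-hyperbolic space that is uniformly acute, for example a uniformly smooth one. Let $T:X\to X$ be nonexpansive with a fixed point, and let $u\in X$.*

*(i) The solutions of $v_t=W(Tv_t,u,t)$ converge to $Q_Tu$ as $t\to0$.*

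*(ii) Let $k\ge1$ and $\alpha_n\in[0,1)$, with $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$. For every $x_0$, the sequences $y_n=A_{\alpha_n}x_n$ and $x_{n+1}=T^ky_n$ converge to $Q_{T^k}u$.*

*Proof.* For (i), the point $w_t=Tv_t$ solves $w_t=TA_tw_t$, and $d(v_t,w_t)\le tD$. Apply Theorem 4.3.

For (ii), the iterates lie in $K$ and

$$d(y_{n+1},y_n)\le(1-\alpha_{n+1})d(y_n,y_{n-1})+D|\alpha_{n+1}-\alpha_n|.$$

Iterating this inequality gives $d(y_{n+1},y_n)\to0$. Therefore
$$d(x_n,T^kx_n)\le d(y_{n-1},y_n)+d(y_n,x_n)\to0.$$
Apply Lemma 4.4 to $T^k$. □

Part (i) removes the uniform convexity hypothesis of [14], including its weaker form, property (M) of [15]. Part (ii) extends the convergence assertion of [18, Theorem 6.1].

The argument also covers the customary Banach-space setting, in which smoothness is uniform only in each fixed direction.

**Corollary 8.2.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space with uniformly Gâteaux differentiable norm. Suppose that every nonempty bounded closed convex subset of $C$ has the fixed-point property for nonexpansive mappings. Then Theorems 4.3 and 5.1 hold for $X=C$.*

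*Proof.* The conclusions of Lemmas 2.4 and 2.5 hold by weak compactness and by hypothesis. Elsewhere, acuteness is used only for triangles with apex $u$ and one base vertex $z$ in a fixed compact set. In Step 3 of Theorem 4.3, that set is $\{q\}\cup\{w_{t_j}:j\ge1\}$.

Put $v=x-z$ and $h=u-z$. Uniform Gâteaux differentiability gives

$$\|A_tx-z\|+\|x-A_tz\|=\|(1-t)v+th\|+\|v-th\|=(2-t)\|v\|+o(t),$$

uniformly for $h$ in a compact set and $\varepsilon\le\|v\|\le R$. Hence $\Delta$ is bounded away from zero on these triangles. The proof of Lemma 2.3 then supplies the required $\delta$. □

## 9. Illustrative examples

**Example 9.1** (A nonlinear space without uniform convexity). Let $X_1,\dots,X_m$ be Hadamard spaces, and let $N$ be a smooth norm on $\mathbb R^m$ that is even in each coordinate. With the metric $N(d_1,\dots,d_m)$ and coordinatewise segments, their product is of Busemann type.

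The norm $N(|v_1|,\dots,|v_m|)$ on $(\mathbb R^2)^m$ is smooth, because $\partial_iN$ vanishes at nonzero points whose $i$-th coordinate is zero. Being finite-dimensional, this space is uniformly smooth. Euclidean comparison triangles in each coordinate turn a triangle of the product into a triangle of this space with the same side lengths and no larger value of $\Delta$. The product is therefore uniformly acute.

For instance, take two hyperbolic planes, and let the unit ball of $N$ be a square with rounded corners. The product contains a convex copy of $(\mathbb R^2,N)$, so it is not uniformly convex. Theorem 5.1 nevertheless applies.

**Example 9.2** (Positive definite matrices). For $m\ge2$ and $1\le p\le\infty$, equip the positive definite $m\times m$ matrices with

$$d_p(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_p,\qquad W(P,Q,t)=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2},$$

where $\|\cdot\|_p$ is the Schatten norm. This space is proper and of Busemann type; see [3]. *It has the convergence property if and only if $1<p<\infty$.*

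Indeed, for these $p$ the function $s\mapsto|\log s|^p$ is $C^1$, so $d_p$ is $C^1$ off the diagonal. For $P\neq Q$, the chain rule and (G3) give

$$\frac{d}{dt}\Big|_{t=0}\big(d_p(A_tP,Q)+d_p(P,A_tQ)\big)=\frac{d}{dt}\Big|_{t=0}d_p(A_tP,A_tQ)\le-d_p(P,Q)<0.$$

Thus no triangle is blunt. For $p=1$ or $p=\infty$, the diagonal matrices form a convex copy of the nonsmooth space $(\mathbb R^m,\|\cdot\|_p)$. Remark 3.2 and Theorem 6.1 then give divergence.

**Example 9.3** (Positive curvature). Let $X$ be a complete CAT(1) space of diameter $R<\pi/2$. On a hemisphere, the distance from the centre is convex and the radial contractions towards the centre are nonexpansive. Triangle comparison [5] therefore gives (G1) and (G2).

A blunt spherical triangle with base $c>0$ and other sides $a,b$, all at most $R$, would satisfy $\cos a\le\cos b\cos c$ and $\cos b\le\cos a\cos c$. This is impossible. Compactness of the sphere and triangle comparison now give (2.3). Hence Theorem 5.1 applies to $X$, although (G3) may fail.

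**Example 9.4** (Rare Mann steps). Let $\alpha_n=1/(n+2)$. Put $\beta_n=1/2$ when $n$ is a perfect square, and $\beta_n=0$ otherwise. For $1\le m<n$,

$$\sum_{j=m}^{n-1}\alpha_j\le\frac{2(\sqrt n-\sqrt m)}{\sqrt m},\qquad\tau_{m,n}\ge\frac{\sqrt n-\sqrt m-1}{4}.$$

Thus $\omega_m=O(m^{-1/2})$. The method converges for all depth sequences, although averaging takes place on a set of indices of density zero.

## 10. Concluding remarks

The proof separates the roles of the controls and the geometry. Condition (1.2) makes the iterates asymptotically regular in every convex space. Uniform acuteness produces the selected fixed point and forces the anchor step to approach it.

The necessity statements have the following scope. In a nonproper space of Busemann type, the absence of blunt triangles is necessary and uniform acuteness is sufficient. Theorem 6.2(ii) closes this gap only after passage to an ultrapower. Condition (1.2) is necessary when convergence is required for all depth sequences, but it need not be necessary for one prescribed sequence. For example, Halpern's iteration, with $\beta_n=0$ and $k_n=1$, converges under the hypotheses of Corollary 8.1(ii). Finally, Remark 5.3 concerns the residual; no rate for $d(x_n,Q_Tu)$ is claimed.
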